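# The Order of Convergence of Derivative Interpolating Subspace Frameworks at Simple, Multiple and Defective Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the subspace frameworks of Aziz, Mengi and Voigt for rational and general nonlinear eigenvalue problems. Each iteration appends $q$ blocks of directions to a left and a right subspace. For $q\ge2$, quadratic convergence is known near a simple eigenvalue when the projections are uniformly stable. We prove that the R-order is then $2q+1$. More generally, we treat any eigenvalue that satisfies a controllability and observability condition. If its longest Jordan chain has length $\nu$, nearby iterates produced by uniformly stable projections converge with R-order $1+2q/\nu$. This order is sharp for all $q,\nu\ge1$. Without stability, the order is at least $1+q/\nu$ as long as the residuals stay below a fixed threshold. We also prove convergence from every sufficiently close target, with no hypothesis on the iterates. For the original method this uses a rank condition that is generic for rational problems. For a one-sided variant with $q\ge2$, controllability and observability suffice.

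## 1. Introduction

Projection methods are among the main tools for large nonlinear eigenvalue problems [4]. Aziz, Mengi and Voigt [1] derived such a method from interpolatory model reduction. It solves a small projected problem, selects the eigenvalue closest to a target $\tau$, and enlarges the subspaces so that the next projected problem Hermite interpolates the full one there. A parameter $q$ fixes the number of derivatives matched.

We work in the following setting. Let

$$
T(s)=\begin{bmatrix}A(s)&B(s)\\ C(s)&D(s)\end{bmatrix},\qquad A(s)\in\mathbb C^{k\times k},\quad D(s)\in\mathbb C^{m\times m},\quad k\ge m, \tag{1.1}
$$

be meromorphic, and suppose that neither $\det T$ nor $\det A$ vanishes identically. Let $\lambda_*$ be an eigenvalue, that is, a point where $T$ is analytic and $\det T(\lambda_*)=0$. Its *index* $\nu$ is the order of the pole of $T^{-1}$ at $\lambda_*$. This is the length of the longest Jordan chain, so $\nu=1$ exactly when $\lambda_*$ is semisimple [4].

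The main result of [1], Theorem 2.7 there, is the bound

$$
|\lambda_{\ell+1}-\lambda_*|\le \gamma\,|\lambda_\ell-\lambda_*|^2 \tag{1.2}
$$

for consecutive iterates. It assumes that $q\ge2$, that $\lambda_*$ is simple and non-degenerate, that $A(\lambda_*)$ and its projection have uniformly bounded inverses, and that both iterates are close to $\lambda_*$.

We show that under these hypotheses the exponent $2$ can be replaced by $2q$. If they hold throughout a run, then every earlier iterate contributes a factor of the same kind:

$$
\frac{|\lambda_{\ell+1}-\lambda_*|}{\rho}\le\prod_{j=0}^{\ell}\left(\frac{|\lambda_j-\lambda_*|}{\rho}\right)^{2q}
$$

for a constant $\rho>0$. The R-order is therefore $2q+1$, which is five for the usual choice $q=2$.

We also weaken the hypotheses. The eigenvalue may be multiple or defective, and it may be an eigenvalue of $A(\cdot)$, provided it is controllable and observable. With stable projections the order is $1+2q/\nu$, and this cannot be improved. With a residual threshold in place of stability it is at least $1+q/\nu$. Under conditions on $T$ alone, we prove that the iterates stay close to $\lambda_*$ whenever $\tau$ is close enough.

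To our knowledge, (1.2) is the best rate previously proved for these frameworks. The rate proved for the related dominant pole method [10] is also quadratic. Rayleigh–Ritz theory for nonlinear problems [6, 7, 13] bounds the error in terms of the quality of a given subspace, and does not address the order of an expansion strategy. At defective eigenvalues, Newton-like methods generally converge linearly, and accelerated versions converge quadratically [14].

Several ingredients of our analysis are classical. The factorization of the interpolation error through oblique projectors is the device of Beattie and Gugercin [2]. Bounding an eigenvalue error by the $\nu$th root of a product of left and right approximation errors is familiar from spectral approximation [8, 12]. The gain from keeping old interpolation points goes back to scalar root-finding with memory [15]. There, Brent, Winograd and Wolfe [3] identified $d+2$ as the optimal order with $d$ derivatives, which agrees with our result for $d=2q-1$ and $\nu=1$. Kressner, Lu and Vandereycken [9] exploited earlier iterates to obtain order $1+\sqrt2$ for a subspace method in Hermitian eigenvalue optimization.

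**Outline.** Section 2 recalls the method and proves the main result, Theorem 2.7. Section 3 deduces convergence from nearby targets, and Section 4 treats one-sided projections. Section 5 proves sharpness and shows that the method can stall without a hypothesis on the projections.

## 2. Rational and General Nonlinear Eigenvalue Problems

We treat both problem classes of [1] together. Set

$$
X:=A^{-1}B,\qquad Y:=CA^{-1},\qquad R:=D-CA^{-1}B .
$$

The rational function $R(s)=P(s)+C_0(sI-A_0)^{-1}B_0$, with $P$ a matrix polynomial, corresponds to

$$
A(s)=A_0-sI,\qquad B(s)=B_0,\qquad C(s)=C_0,\qquad D(s)=P(s). \tag{2.1}
$$

All norms are 2-norms.

### 2.1. The Subspace Method

Let $\mathcal V,\mathcal W\subseteq\mathbb C^k$ have equal dimension, with orthonormal basis matrices $V,W$. Put

$$
\widehat V:=\operatorname{diag}(V,I_m),\qquad \widehat W:=\operatorname{diag}(W,I_m),\qquad T^{W,V}:=\widehat W^*T\widehat V .
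$$

A *Ritz pair* $(\mu,x)$ satisfies $x\in\operatorname{Ran}\widehat V$, $\|x\|=1$ and $\widehat W^*T(\mu)x=0$. Thus the Ritz values are the eigenvalues of $T^{W,V}$.

Suppose that $T$ is analytic at $\mu$ and $A(\mu)$ is invertible. We say that $\mathcal V$ *interpolates at* $\mu$ if it contains $\operatorname{Ran}X^{(i)}(\mu)$ for $0\le i<q$. Likewise, $\mathcal W$ *interpolates at* $\mu$ if it contains $\operatorname{Ran}Y^{(i)}(\mu)^*$ for $0\le i<q$.

> **Algorithm 1** ([1, Algorithms 1 and 2], with any $q\ge1$). Set $\lambda_0:=\tau$. For $\ell=0,1,\dots$:
>
> 1. Stop if $\lambda_\ell$ is an eigenvalue of $T$.
> 2. Let $\mathcal V_\ell,\mathcal W_\ell$ be the smallest subspaces that interpolate at $\lambda_0,\dots,\lambda_\ell$.
> 3. Let $(\lambda_{\ell+1},x_{\ell+1})$ be a Ritz pair with $\lambda_{\ell+1}$ closest to $\tau$.

For (2.1), the reduced pencil used in [1] is a companion linearization of $T^{W,V}$, so it produces the same iterates. We say that the algorithm *breaks down* if step 2 is undefined, the two dimensions differ, or step 3 has no solution.

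The subspaces cannot grow indefinitely, so we state rates as finite bounds. R-order $\theta$ means that the $N$th error is at most $\rho\,\varepsilon^{c\theta^N}$, where $\varepsilon<1$ measures the initial error and $\rho,c>0$ are constants in the sense specified below.

### 2.2. Interpolation of a Shifted Resolvent

Our only standing assumption is the Hautus test for controllability and observability [5] at the point $\lambda_*$.

**Assumption 2.1 (Minimality).** The matrices $\begin{bmatrix}A(\lambda_*)&B(\lambda_*)\end{bmatrix}$ and $\begin{bmatrix}A(\lambda_*)\\ C(\lambda_*)\end{bmatrix}$ have rank $k$.

This holds whenever $A(\lambda_*)$ is invertible. For a minimal realization (2.1) it holds at every point.

Write $E:=\begin{bmatrix}0\\ I_m\end{bmatrix}\in\mathbb C^{(k+m)\times m}$. The standard idea of output feedback lets us remove the eigenvalue by changing only the block that is never projected.

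**Lemma 2.2.** *Under Assumption 2.1 there is $K\in\mathbb C^{m\times m}$ such that $S(s):=T(s)+EKE^*$ is invertible at $\lambda_*$.*

*Proof.* Let $U_R,U_L$ be orthonormal basis matrices for the kernels of $T(\lambda_*)$ and $T(\lambda_*)^*$. By the assumption, no nonzero vector in either kernel has a zero last block. Hence $E^*U_R$ and $E^*U_L$ have full column rank, and some $K_0$ satisfies $U_L^*EK_0E^*U_R=I$. In orthonormal bases that extend $U_L$ and $U_R$, the matrix $T(\lambda_*)+tEK_0E^*$ becomes

$$
\begin{bmatrix}T_1+O(t)&O(t)\\ O(t)&tI\end{bmatrix}
$$

with $T_1$ invertible. The Schur complement $tI+O(t^2)$ is invertible for small $t\neq0$. Take $K=tK_0$. ∎

The matrix $K$ is used only in the analysis. Choose $\rho_0>0$ and $\beta\ge1$ such that $T$ is analytic on a neighborhood of the disk $|s-\lambda_*|\le\rho_0$ and, on this disk,

$$
\|K\|,\quad \|T(s)\|,\quad \|S(s)\|,\quad \|S(s)^{-1}\|,\quad \Big(\frac{|s-\lambda_*|}{\rho_0}\Big)^{\nu}\|T(s)^{-1}\|\ \le\ \beta , \tag{2.2}
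$$

the last bound being required for $s\ne\lambda_*$.

In Sections 2–4, a *constant* depends only on $\rho_0,\beta,\nu,m$ and the parameter $\xi$ of Definition 2.5. It has no other dependence on $k$, on the iteration number or on the subspaces. The algorithm is invariant under affine changes of $s$, so **in the remaining lemmas and all proofs we take $\lambda_*=0$ and $\rho_0=1$**.

The functions

$$
\Phi:=S^{-1}E,\qquad \Psi:=E^*S^{-1},\qquad F:=I_m-KE^*S^{-1}E
$$

are analytic on the closed unit disk. From $T=S-EKE^*$ we get $T\Phi=EF$. Hence $F=E^*TS^{-1}E$ and, for $s\ne0$, $F^{-1}=E^*ST^{-1}E$. Together with Sylvester's determinant identity, this gives

$$
\det T=\det S\,\det F,\qquad \|F(s)\|\le\beta^2,\qquad \|F(s)^{-1}\|\le\beta^2|s|^{-\nu}. \tag{2.3}
$$

In the next three lemmas, $\mu_1,\dots,\mu_N$ are $N\ge1$ distinct points with $|\mu_j|\le 1/2$, and

$$
b(s):=\prod_{j=1}^N\big(2(s-\mu_j)\big)^q .
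$$

**Lemma 2.3 (Approximation).** *Suppose that Assumption 2.1 holds, and let $|s|\le1$.*

**(i)** *If $\mathcal V$ interpolates at all $\mu_j$, then $\|(I-\widehat V\widehat V^*)\Phi(s)\|\le\beta|b(s)|$.*

**(ii)** *If $\mathcal W$ interpolates at all $\mu_j$, then $\|\Psi(s)(I-\widehat W\widehat W^*)\|\le\beta|b(s)|$.*

*Proof.* Let $\Phi_1,\Phi_2$ be the blocks of $\Phi$. The first block row of $S\Phi=E$ gives $\Phi_1=-X\Phi_2$ near $\mu_j$. There,

$$
(I-\widehat V\widehat V^*)\Phi=\begin{bmatrix}-(I-VV^*)X\Phi_2\\0\end{bmatrix},
$$

which vanishes to order at least $q$ at $\mu_j$. Thus $(I-\widehat V\widehat V^*)\Phi/b$ is analytic on the closed unit disk. Its norm is at most $\beta$ on the unit circle, where $|b|\ge1$. The maximum principle gives (i). Part (ii) follows in the same way from $\Psi_1=-\Psi_2Y$. ∎

### 2.3. Analytical Properties of the Reduced Problems

The first estimate needs no bound on the inverse of any projected matrix.

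**Lemma 2.4 (Ritz pairs with small residuals).** *Suppose that Assumption 2.1 holds and $\mathcal W$ interpolates at all $\mu_j$. If $(\mu,x)$ is a Ritz pair with $|\mu|\le1$ and $\|T(\mu)x\|\le1/(2\beta)$, then*

$$
|\mu|^\nu\le2\beta^5\,\|T(\mu)x\|\,|b(\mu)|\le\beta^4|b(\mu)| .
$$

*Proof.* We may assume $\mu\ne0$. Evaluate all functions at $\mu$, and put $y:=Tx$. From

$$
1/\beta\le\|Sx\|\le\|y\|+\beta\|E^*x\|
$$

we obtain $\|E^*x\|\ge1/(2\beta^2)$. Since $E^*T^{-1}S=(I+E^*T^{-1}EK)E^*$, we have $E^*T^{-1}=(E^*T^{-1}SE)\Psi$. Using $\widehat W^*y=0$, we find

$$
E^*x=E^*T^{-1}y=(E^*T^{-1}SE)\,\Psi(I-\widehat W\widehat W^*)\,y .
$$

By (2.2) and Lemma 2.3, the right-hand side has norm at most $\beta^3|\mu|^{-\nu}|b(\mu)|\,\|y\|$. Comparing the two bounds proves the claim. ∎

A second factor $|b(\mu)|$ is gained under the following condition.

**Definition 2.5 (Stability).** For $\xi>0$, subspaces $\mathcal V,\mathcal W$ of equal dimension are *$\xi$-stable* if

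$$
\sigma_{\min}\big(\begin{bmatrix}W^*A(\lambda_*)V&W^*B(\lambda_*)\end{bmatrix}\big)\ge\xi ,
$$

that is, if this matrix has a right inverse of norm at most $1/\xi$.

This is implied by the condition $\sigma_{\min}(W^*A(\lambda_*)V)\ge\xi$ of [1, Assumption 2.3].

**Lemma 2.6 (Stable reduced problems).** *Under Assumption 2.1 there are constants $\delta\in(0,1/4]$ and $\gamma\ge1$ with the following property. Let $\mathcal V,\mathcal W$ be $\xi$-stable, and let $\mathcal V$ interpolate at all $\mu_j$, where $|\mu_j|\le\delta$. Put $p:=2q$ if $\mathcal W$ also interpolates at these points, and $p:=q$ otherwise.*

**(i)** *On the disk $|s|\le\delta$ there is an analytic $m\times m$ function $\widetilde F$ that is singular exactly at the Ritz values and satisfies*

$$
\|\widetilde F(s)-F(s)\|\le\gamma|b(s)|^{p/q}.
$$

**(ii)** *Every Ritz pair with $|\mu|\le\delta$ satisfies $|\mu|^\nu\le\gamma|b(\mu)|^{p/q}$ and $\|T(\mu)x\|\le\gamma|b(\mu)|$.*

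*Proof.* Set $\widehat E:=\widehat W^*E=\widehat V^*E$ and

$$
M:=\widehat W^*S\widehat V=T^{W,V}+\widehat EK\widehat E^*,\qquad
\delta:=\min\Big\{\frac14,\ \frac{\xi}{4\beta},\ \frac1{8\beta^2(1+2\beta/\xi)}\Big\}.
$$

We first bound $M(s)^{-1}$ for $|s|\le\delta$. Let $M_1,M_2$ be the block rows of $M$, so that $M_1(0)$ is the matrix in Definition 2.5. The Schwarz lemma gives

$$
\|S(s)-S(0)\|\le2\beta|s|. \tag{2.4}
$$

Hence $M_1(s)$ has a right inverse $M_1^+$ of norm at most $2/\xi$. Moreover,

$$
M\widehat V^*\Phi=\widehat E+\Delta,\qquad \Delta:=-\widehat W^*S(I-\widehat V\widehat V^*)\Phi ,
$$

and Lemma 2.3 yields $\|\Delta\|\le\beta^2|b(s)|\le4\beta^2\delta$. Define

$$
J:=\begin{bmatrix}-M_2M_1^+&I_m\end{bmatrix},\qquad Z:=\begin{bmatrix}M_1^+&0\end{bmatrix}+\widehat V^*\Phi J .
$$

Then

$$
MZ=\begin{bmatrix}I&0\\ M_2M_1^+&0\end{bmatrix}+\widehat EJ+\Delta J=I+\Delta J .
$$

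Since $\|J\|\le1+2\beta/\xi$, we have $\|\Delta J\|\le1/2$. Thus $M$ is invertible, with

$$
\|M^{-1}\|\le2\|Z\|\le 4/\xi+2\beta(1+2\beta/\xi).
$$

**(i)** Put $\widetilde F:=I_m-K\widehat E^*M^{-1}\widehat E$. Then $\det T^{W,V}=\det M\det\widetilde F$, which identifies the Ritz values. The matrix

$$
\Pi:=S-S\widehat VM^{-1}\widehat W^*S
$$

is bounded by a constant and satisfies $\Pi\widehat V=0$ and $\widehat W^*\Pi=0$. Also, $\Psi\Pi\Phi=E^*S^{-1}E-\widehat E^*M^{-1}\widehat E$. Therefore

$$
\widetilde F-F=K\Psi\Pi\Phi=K\,\Psi(I-\widehat W\widehat W^*)\,\Pi\,(I-\widehat V\widehat V^*)\Phi .
$$

Now apply Lemma 2.3, using only $\|\Psi\|\le\beta$ on the left when $p=q$.

**(ii)** The matrix $\widetilde F(\mu)$ is singular, so (2.3) gives

$$
|\mu|^\nu/\beta^2\le\sigma_{\min}(F(\mu))\le\|\widetilde F(\mu)-F(\mu)\|.
$$

For the residual, write $x=\widehat Vz$ and $u:=KE^*x$. The Ritz equation reads $Mz=\widehat Eu$. Hence

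$$
Tx=S\widehat VM^{-1}\widehat Eu-Eu=-\Pi\Phi u=-\Pi(I-\widehat V\widehat V^*)\Phi u .
$$

Both bounds follow from (i) and Lemma 2.3, after enlarging $\gamma$. ∎

### 2.4. Convergence Properties

We can now state the main result. It applies to any subsequence of the iterates, and assumes nothing about the target or the omitted iterations.

**Theorem 2.7 (Order of convergence).** *Suppose that Assumption 2.1 holds, and let $q\ge1$ and $\xi>0$. There is a constant $\rho>0$ with the following property. Let $\mu_1,\mu_2,\dots$ be a subsequence of the iterates of Algorithm 1 such that*

$$
0<\varepsilon_j:=|\mu_j-\lambda_*|/\rho<1 .
$$

*Suppose that the iterations producing $\mu_2,\mu_3,\dots$ all satisfy (a), or all satisfy (b):*

**(a)** *The subspaces are $\xi$-stable. In this case put $p:=2q$.*

**(b)** *The computed Ritz pair $(\mu,x)$ satisfies $\|T(\mu)x\|\le1/(2\beta)$. In this case put $p:=q$.*

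*Then the $\mu_j$ are distinct, and the following assertions hold.*

**(i)** *With $\theta:=1+p/\nu$, $N_0:=\lfloor\nu/p\rfloor+1$ and $\varepsilon:=\max_{j\le N_0}\varepsilon_j$,*

$$
\varepsilon_{N+1}\le\varepsilon^{\,(pN_0/\nu)\,\theta^{N-N_0}}\qquad(N\ge N_0).
$$

**(ii)** *If $p>\nu$, then*

$$
\varepsilon_{N+1}\le(\varepsilon_1\varepsilon_2\cdots\varepsilon_N)^{p/\nu}\qquad(N\ge1).
$$

*Proof.* Take $\delta,\gamma$ from Lemma 2.6, enlarge $\gamma$ so that $\gamma\ge\beta^4$, and set $\rho:=\min\{\delta,4^{-\nu-1}/\gamma\}$.

Suppose that $\mu_1,\dots,\mu_N$ are distinct. The subspaces producing $\mu_{N+1}$ interpolate at these points. Lemma 2.6 in case (a), or Lemma 2.4 in case (b), gives

$$
0<|\mu_{N+1}|^\nu\le\gamma\prod_{j=1}^N|2(\mu_{N+1}-\mu_j)|^p. \tag{2.5}
$$

In particular, $\mu_{N+1}$ differs from its predecessors. By induction, all $\mu_j$ are distinct and (2.5) holds for every $N$.

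For $N\ge N_0$ we have $pN\ge\nu+1$, so $\gamma\rho^{-\nu}(4\rho)^{pN}\le\gamma4^{\nu+1}\rho\le1$. Since $|2(\mu_{N+1}-\mu_j)|\le4\rho\max\{\varepsilon_j,\varepsilon_{N+1}\}$, inequality (2.5) yields

$$
\varepsilon_{N+1}^\nu\le\prod_{j=1}^N\max\{\varepsilon_j,\varepsilon_{N+1}\}^p\qquad(N\ge N_0). \tag{2.6}
$$

**(i)** With $a_j:=\log(1/\varepsilon_j)>0$, inequality (2.6) becomes

$$
\nu\ge p\sum_{j=1}^N\min\{a_j/a_{N+1},1\}. \tag{2.7}
$$

Define $\alpha_j:=\log(1/\varepsilon)$ for $j\le N_0$, and $\alpha_{N+1}:=(p/\nu)\sum_{j\le N}\alpha_j$ for $N\ge N_0$. Then

$$
\alpha_{N+1}=(pN_0/\nu)\,\theta^{N-N_0}\log(1/\varepsilon)>\alpha_j\qquad(j\le N,\ N\ge N_0).
$$

We claim that $a_j\ge\alpha_j$ for all $j$. This is clear for $j\le N_0$. Suppose that it holds for $j\le N$, where $N\ge N_0$, but that $a_{N+1}<\alpha_{N+1}$. Then the $j$th term of the sum in (2.7) is strictly larger than $\alpha_j/\alpha_{N+1}$. This gives $\nu>p\sum_{j\le N}\alpha_j/\alpha_{N+1}=\nu$, a contradiction.

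**(ii)** Here $N_0=1$. If $\varepsilon_{N+1}\ge\varepsilon_j$ for some $j\le N$, then (2.6) gives $\varepsilon_{N+1}^\nu\le\varepsilon_{N+1}^p$, which is impossible. So the $j$th maximum in (2.6) equals $\varepsilon_j$ for every $j$. ∎

The hypotheses of [1, Theorem 2.7] are a special case. They include the invertibility of $A(\lambda_*)$ and imply (a). They also require an invertible Hessian of $\sigma_{\min}(R(\cdot))^2$ at its minimizer $\lambda_*$. This gives $\|R(s)^{-1}\|=O(|s-\lambda_*|^{-1})$, and hence $\nu=1$. Part (ii) with $\mu_1=\lambda_\ell$ and $\mu_2=\lambda_{\ell+1}$ is then (1.2) with exponent $2q$, and part (i) gives the R-order $2q+1$.

For $q\ge2$ and $\nu=1$, case (b) also implies (1.2), with R-order at least $q+1\ge3$. Its hypothesis concerns only the residual, which is already monitored for termination in [1].

## 3. Convergence from Nearby Targets

Theorem 2.7, like (1.2), presupposes iterates near $\lambda_*$. We now remove this hypothesis, and then the stability hypothesis.

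**Lemma 3.1 (Localization).** *Under Assumption 2.1 there are constants $\delta_1,\gamma_1>0$ with the following property. Let $0<|\tau|<\delta_1$, and suppose that the hypotheses of Lemma 2.6 hold for the single point $\mu_1=\tau$, with $p\ge2$. Then a Ritz value closest to $\tau$ exists, and every such value has modulus at most $\gamma_1|\tau|\log(1/|\tau|)$.*

*Proof.* Put $f:=\det F$ and $\widetilde f:=\det\widetilde F$. Since $p\ge2$, Lemma 2.6 gives $\widetilde f(\tau)=f(\tau)$ and $\widetilde f'(\tau)=f'(\tau)$. It also gives $|\widetilde f|\le L:=(\beta^2+\gamma)^m$ on $|s|\le\delta$.

By (2.3), $f(s)=s^ah(s)$, where $a\ge1$ and $h$ has no zeros in the closed unit disk. The bounds $\beta^{-2m}\le|h|\le\beta^{2m}$ hold on the unit circle, and therefore on the disk. Cauchy's estimate gives $|h'/h|\le2\beta^{4m}$ for $|s|\le1/2$. So, for small $\delta_1$,

$$
\Big|\frac{\widetilde f'(\tau)}{\widetilde f(\tau)}\Big|\ge\frac1{2|\tau|},\qquad |\widetilde f(\tau)|\ge\Big(\frac{|\tau|^\nu}{\beta^2}\Big)^m .
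$$

Suppose that $\widetilde f$ has no zero in a disk $|s-\tau|<t$ contained in $|s|<\delta$. Then $u:=\log(L/|\widetilde f|)$ is nonnegative and harmonic there, and $u(\tau)\le c\log(1/|\tau|)$ for a constant $c$. Harnack's inequality gives

$$
\frac1{2|\tau|}\le\|\nabla u(\tau)\|\le\frac{2u(\tau)}t ,
$$

so that $t\le4c|\tau|\log(1/|\tau|)$. For small $\delta_1$, the disk about $\tau$ of radius $5c|\tau|\log(1/|\tau|)$ lies in $|s|<\delta$. It must therefore contain a Ritz value, and the assertions follow. ∎

If $A(\lambda_*)$ is invertible, let $X_i,Y_i$ be the Taylor coefficients of $X,Y$ at $\lambda_*$, and define the moment matrices

$$
H_r:=\big[\,Y_iA(\lambda_*)X_j\,\big]_{i,j=0}^{r-1}.
$$

**Assumption 3.2 (Full rank moments).** The matrix $A(\lambda_*)$ is invertible, and $\operatorname{rank}H_r=\min\{rm,k\}$ for $r=q,2q,\dots,q\lceil k/(qm)\rceil$.

For rational problems this condition is generic and does not involve $P$. Indeed, with $\lambda_*=0$ we have $H_r=[C_0A_0^{-i-j-1}B_0]$, so the rank condition fails only on an algebraic set of triples $(A_0^{-1},B_0,C_0)$. To see that this set is proper, let $Q$ have ones on its $m$th subdiagonal and zeros elsewhere. Take

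$$
A_0^{-1}=3I+Q+Q^T,\qquad B_0=C_0^T=[e_1,\dots,e_m].
$$

Then $H_r=\mathcal K^TA_0^{-1}\mathcal K$, where $A_0^{-1}$ is positive definite and $\mathcal K=[B_0,A_0^{-1}B_0,\dots,A_0^{1-r}B_0]$ is upper trapezoidal with unit diagonal. So $H_r$ has the required rank.

**Theorem 3.3 (Local convergence).** *Suppose that Assumption 3.2 holds, with $q\ge1$ and any index $\nu$. There is $\xi>0$, depending on the problem and on $q$, such that for every $\tau\ne\lambda_*$ sufficiently close to $\lambda_*$, Algorithm 1 does not break down and all its subspaces are $\xi$-stable. Until an iterate equals $\lambda_*$, the whole sequence $\mu_j=\lambda_{j-1}$ satisfies the hypotheses and conclusions of Theorem 2.7 with $p=2q$. In particular, if $\lambda_*$ is semisimple,*

$$
|\lambda_\ell-\lambda_*|\le\rho\,\big(|\tau-\lambda_*|/\rho\big)^{2q(2q+1)^{\ell-1}}\qquad(\ell\ge1).
$$

*Proof.* Consider arbitrary distinct points $\lambda_0,\dots,\lambda_\ell$ near $0$. Put $r:=q(\ell+1)$, and let $z_0,\dots,z_{r-1}$ list them, each repeated $q$ times. Let $\widetilde V$ have the divided differences $X[z_0,\dots,z_i]$, $0\le i<r$, as block columns. Let $\widetilde W^*$ have $Y[z_0,\dots,z_i]$ as block rows. Then $\operatorname{Ran}\widetilde V=\mathcal V_\ell$ and $\operatorname{Ran}\widetilde W=\mathcal W_\ell$. As the points tend to $0$, the divided differences tend to $X_i$ and $Y_i$, so $\widetilde W^*A(0)\widetilde V\to H_r$.

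If $rm<k$ and the points are close enough to $0$, both subspaces therefore have dimension $rm$, and

$$
\sigma_{\min}(W_\ell^*A(0)V_\ell)\ge\frac{\sigma_{\min}(\widetilde W^*A(0)\widetilde V)}{\|\widetilde W\|\,\|\widetilde V\|}
$$

is bounded away from zero. From the first $\ell$ with $rm\ge k$ on, both subspaces equal $\mathbb C^k$. Only finitely many $\ell$ need to be considered. Hence there are $\xi,\delta_2>0$ such that distinct points in $|s|<\delta_2$ always give well-defined $\xi$-stable subspaces.

Decrease $\delta_2$ so that $\delta_2\le\rho$, and choose $\tau$ with $|\tau|<\min\{\delta_1,\delta_2\}$ and $\gamma_1|\tau|\log(1/|\tau|)<\delta_2$. Suppose that $\lambda_0,\dots,\lambda_\ell$ are distinct, nonzero and of modulus less than $\delta_2$. Then all subspaces so far are stable. By Lemma 3.1, $\lambda_{\ell+1}$ exists and $|\lambda_{\ell+1}|<\delta_2$. By Theorem 2.7 it is either zero or distinct from its predecessors. Induction completes the proof. ∎

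## 4. One-Sided Variations

A one-sided variant forms $\mathcal V_\ell$ as in Algorithm 1 and takes another subspace of the same dimension as $\mathcal W_\ell$. For $\mathcal W_\ell=\mathcal V_\ell$, quadratic convergence is asserted in [1, Section 5] when $q\ge3$.

**Corollary 4.1.** *Under Assumption 2.1, case (a) of Theorem 2.7 holds for every one-sided variant and every $q\ge1$, with $p=q$.*

*Proof.* Lemma 2.6 supplies (2.5) with $p=q$, and the rest of the proof is unchanged. ∎

The left subspace can also be chosen to guarantee stability. We use $\mathcal W_\ell=A(\tau)\mathcal V_\ell$, the choice familiar from harmonic Ritz values [11]. Harmonic extraction from general subspaces can fail [13]. Here it succeeds because $\mathcal V_\ell$ interpolates at $\tau$.

**Theorem 4.2 (Local convergence under minimality alone).** *Suppose that Assumption 2.1 holds, $q\ge2$ and $\mathcal W_\ell:=A(\tau)\mathcal V_\ell$. For every $\tau\ne\lambda_*$ sufficiently close to $\lambda_*$, the method does not break down, and all its subspaces are $\xi$-stable with $\xi=1/(2\beta)$. All iterates lie at distance less than $\rho$ from $\lambda_*$. Until one of them equals $\lambda_*$, they satisfy the bounds of Theorem 2.7 with $p=q$.*

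*Proof.* Since $\det A\not\equiv0$, the matrix $A(s)$ is invertible in a punctured disk $0<|s|<\delta_2$. Let $\tau$ lie in this disk, so that $\dim\mathcal W_\ell=\dim\mathcal V_\ell$.

The matrix $G:=\begin{bmatrix}A(\tau)&B(\tau)\end{bmatrix}$ is a block row of $S(\tau)$. Its pseudoinverse therefore satisfies $GG^+=I$ and $\|G^+\|\le\beta$. Moreover,

$$
\ker G=\operatorname{Ran}\begin{bmatrix}-X(\tau)\\ I_m\end{bmatrix}\subseteq\operatorname{Ran}\widehat V_\ell .
$$

If $w=A(\tau)v$ with $v\in\mathcal V_\ell$, then $G^+w-\begin{bmatrix}v\\0\end{bmatrix}\in\ker G$, so $G^+w\in\operatorname{Ran}\widehat V_\ell$. Consequently,

$$
(W_\ell^*G\widehat V_\ell)(\widehat V_\ell^*G^+W_\ell)=I,
$$

and $\sigma_{\min}(W_\ell^*G\widehat V_\ell)\ge1/\beta$. By (2.4), the subspaces are $1/(2\beta)$-stable once $|\tau|\le1/(4\beta^2)$.

Lemma 3.1 applies because $q\ge2$. The induction at the end of the proof of Theorem 3.3 now applies, with Corollary 4.1 in place of Theorem 2.7. ∎

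Run with parameter $2q$, this variant uses one factorization and $2q$ block solves per iteration, as does Algorithm 1 with parameter $q$. It then has R-order at least $1+2q/\nu$ under Assumption 2.1 alone, at the cost of subspaces up to twice as large.

## 5. Sharpness

Put $\Pi_A:=A-AV(W^*AV)^{-1}W^*A$, and let $R^{W,V}$ be the Schur complement of $W^*AV$ in $T^{W,V}$. Wherever the inverses exist, the Ritz values are the zeros of $\det R^{W,V}$, and $R^{W,V}-R=Y\Pi_AX$.

For distinct iterates, let $r$ and $z=(z_0,\dots,z_{r-1})$ be as in the proof of Theorem 3.3, and set $\omega_\ell(s):=\prod_{j\le\ell}(s-\lambda_j)^q$. Since $\Pi_AV=0$ and $W^*\Pi_A=0$, Newton's interpolation formula gives

$$
R^{W_\ell,V_\ell}(s)-R(s)=Y(s)\Pi_A(s)X(s)=\omega_\ell(s)^2\,Y[z,s]\,\Pi_A(s)\,X[z,s]. \tag{5.1}
$$

### 5.1. Exact Exponents for Scalar Problems

**Proposition 5.1.** *Let $m=1$ and $\nu<2q$, and suppose that $A(\lambda_*)$ and $H_1,\dots,H_k$ are invertible. Write $R(s)=c(s-\lambda_*)^\nu+\cdots$ with $c\ne0$. If $r=q(\ell+1)<k$, then the iterates of Algorithm 1 satisfy*

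$$
(\lambda_{\ell+1}-\lambda_*)^\nu=\Big(-\frac{\det H_{r+1}}{c\,\det H_r}+o(1)\Big)\prod_{j=0}^\ell(\lambda_j-\lambda_*)^{2q}\qquad(\tau\to\lambda_*).
$$

*Proof.* Assumption 3.2 holds, so Theorem 3.3 applies. Assume inductively that $\lambda_0,\dots,\lambda_\ell$ are nonzero. By Theorem 2.7(ii), they tend to $0$ with $\tau$, and $\lambda_{\ell+1}=o(\lambda_j)$ for $j\le\ell$.

Evaluate (5.1) at $s=\lambda_{\ell+1}$, where $R^{W_\ell,V_\ell}$ vanishes. The factor multiplying $\omega_\ell^2$ tends to the Schur complement of $H_r$ in $H_{r+1}$, which is $\det H_{r+1}/\det H_r\ne0$. This gives the formula, and shows that $\lambda_{\ell+1}\ne0$. ∎

### 5.2. A Banded Example of Arbitrary Size

We next match the R-order for all $q$ and $\nu$, uniformly in $k$ and $\ell$. Let $A_0:=\operatorname{tridiag}(-1,4,-1)\in\mathbb R^{k\times k}$, whose spectrum lies in $(2,6)$. Write

$$
g(s):=e_1^T(A_0-sI)^{-1}e_1=\sum_{i\ge0}g_is^i,\qquad 0<g_i\le2^{-i-1}.
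$$

For $0<\tau\le1/2$, take in (2.1)

$$
B_0=e_1,\qquad C_0=-\tau^\nu e_1^T,\qquad P(s)=s^\nu-\tau^\nu\sum_{i<\nu}g_is^i .
$$

Then $R(s)=s^\nu(1+\tau^\nu\widetilde g(s))$, with $|\widetilde g|\le1/2$ on the unit disk. So $\lambda_*=0$ has index $\nu$. On that disk we have $\|(A_0-sI)^{-1}\|\le1$, $|R|\ge|s|^\nu/2$ and $|R+3|\ge1$. Block inversion shows that (2.2) holds with $K=3$, $\rho_0=1$ and a value of $\beta$ independent of $k$ and $\tau$.

**Theorem 5.2 (The order is sharp).** *Let $q,\nu\ge1$ and $\theta:=1+2q/\nu$. There are $c,\tau_0>0$, depending only on $q$ and $\nu$, with the following property. For the example above with target $\tau<\tau_0$, and for all $k,\ell$ with $q\ell<k$, Algorithm 1 produces $\lambda_1,\dots,\lambda_\ell$ from $2$-stable subspaces, and*

$$
(\tau/c)^{\theta^\ell}\le\lambda_\ell\le(c\tau)^{\theta^\ell}.
$$

*Proof.* Implied constants depend only on $q$ and $\nu$.

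*The interpolation error.* Suppose that $\lambda_0,\dots,\lambda_\ell\in(0,1/2]$ are distinct and that $r=q(\ell+1)<k$. Then $\mathcal W_\ell=\mathcal V_\ell$ has a real basis, and the pair is $2$-stable. By (5.1),

$$
R^{W_\ell,V_\ell}=R-\tau^\nu d_\ell,\qquad d_\ell:=X^T\Pi_AX=\omega_\ell^2h_\ell ,
$$

with $h_\ell$ analytic on the closed unit disk. Since $d_\ell=g-e_1^TV_\ell(V_\ell^TA_0V_\ell-sI)^{-1}V_\ell^Te_1$, we have $|d_\ell|\le2$ there. The maximum principle gives $|h_\ell|\le2\cdot4^r$.

For a lower bound, put $y:=\omega_\ell(A_0)e_{r+1}$, so that $\|y\|\le6^r$. Because $A_0$ is tridiagonal, $e_{r+1}^T\phi(A_0)e_1=0$ for all polynomials $\phi$ of degree less than $r$. It follows that $y\perp\mathcal V_\ell$ and

$$
|y^TA_0^{-1}e_1|=|\omega_\ell(0)|\,e_{r+1}^TA_0^{-1}e_1\ge|\omega_\ell(0)|\,4^{-r-1}.
$$

The last step uses the Neumann series of $A_0^{-1}$ about $4I$, whose terms are entrywise nonnegative. Now $d_\ell(0)$ is the squared distance from $A_0^{-1}e_1$ to $\mathcal V_\ell$ in the norm induced by $A_0$. Hence

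$$
d_\ell(0)\ge 2\,|y^TA_0^{-1}e_1|^2/\|y\|^2\ge\omega_\ell(0)^2\,24^{-2r}/8.
$$

With $L:=8\cdot24^{2q}$, we obtain

$$
h_\ell(0)\ge L^{-\ell-1},\qquad |h_\ell(s)|\le L^{\ell+1}\quad(|s|\le1). \tag{5.2}
$$

*The next iterate.* Put $\sigma:=\tau^{1/\nu}$, and assume that $\sigma$ is small, in particular $4L^2\sigma\le1$. Define $t_\ell:=\tau\,d_\ell(0)^{1/\nu}$, with $t_{-1}:=\tau$ and $h_{-1}:=1$. We prove by induction that the iterates are real and

$$
t_{j-1}/2\le\lambda_j\le2t_{j-1}\quad(j\ge0),\qquad \lambda_j\le\sigma\lambda_{j-1}\quad(j\ge1). \tag{5.3}
$$

This is clear for $j=0$. Assume it for $j\le\ell$, so that $\lambda_\ell\le\sigma^{\nu+\ell}$. By (5.2),

$$
\Big(\frac{t_\ell}{t_{\ell-1}}\Big)^\nu=\lambda_\ell^{2q}\,\frac{h_\ell(0)}{h_{\ell-1}(0)}\le\sigma^{2\nu+2\ell}L^{2\ell+1}\le L\sigma^{2\nu}. \tag{5.4}
$$

Thus $2t_\ell\le4L\sigma^2\lambda_\ell\le\sigma\lambda_\ell$.

For $|s|\le2t_\ell$ we have $\sum_{j\le\ell}|s|/\lambda_j\le2\sigma$, so $\omega_\ell(s)^2/\omega_\ell(0)^2=1+O(\sigma)$. The Schwarz lemma and (5.2) give

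$$
|h_\ell(s)/h_\ell(0)-1|\le2L^{2\ell+2}\sigma^{\ell+2}\le2\sigma .
$$

Therefore

$$
t_\ell^{-\nu}R^{W_\ell,V_\ell}(t_\ell w)=w^\nu-1+O(\sigma)\qquad(|w|\le2).
$$

By Rouché's theorem, there is exactly one Ritz value $t_\ell(\zeta+O(\sigma))$ for each $\nu$th root of unity $\zeta$. There are no others in the unit disk, since $|R^{W_\ell,V_\ell}(s)-s^\nu|\le3\tau^\nu<1$ on its boundary.

The squared distances of these values from $\tau$ are $\tau^2-2\tau t_\ell(\operatorname{Re}\zeta+O(\sigma))$. For small $\sigma$, the algorithm therefore selects the one with $\zeta=1$, which is real by conjugation symmetry. This proves (5.3) for $j=\ell+1$.

*The order.* Put $a_\ell:=\log(1/\lambda_\ell)$. The equality in (5.4), together with (5.2) and (5.3), gives $a_{\ell+1}=\theta a_\ell+O(\ell+1)$. Since $\sum_\ell(\ell+1)\theta^{-\ell}$ converges, $\theta^{-\ell}a_\ell=a_0+O(1)$, which is the claim. ∎

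Fixing a small $\tau$ and letting $k$ grow shows that no R-order larger than $1+2q/\nu$ is possible in case (a) of Theorem 2.7.

### 5.3. A Polynomial Example with Unstable Projections

Finally, we show that conditions (a) and (b) cannot simply be omitted. Let $m=1$ and $k=q+1$. Fix $0\le j\le q$, put $i:=q+1-j$, and define

$$
\Gamma:=\Sigma+e_ie_i^T,\qquad \Sigma_{ab}:=\operatorname{sign}(b-a).
$$

The matrix $\Gamma$ is invertible. Indeed, if $\Gamma v=0$ for a real vector $v$, then $v_i^2=v^T\Gamma v=0$, so $\Sigma v=0$. Subtracting consecutive rows gives $v_a+v_{a+1}=0$ for all $a$, and hence $v=0$.

With $X(s):=(1,s,\dots,s^q)^T$, take

$$
A=\Gamma^{-1},\qquad B=AX,\qquad C=X^TA,\qquad D=X^TAX-s .
$$

Then $R(s)=-s$. So $0$ is the only eigenvalue, it is simple, and $A(0)$ is invertible.

For $\tau>0$, define $w\in\mathbb R^k$ by $w^TX(s)=(s-\tau)^q$. Then $\mathcal V_0=\mathcal W_0=w^\perp$ and $w^T\Gamma w=\binom qj^2\tau^{2j}\ne0$. Thus $\Gamma w\notin\mathcal V_0$, which makes $W_0^*AV_0$ invertible. We have $\Pi_A=ww^T/(w^T\Gamma w)$, because both sides agree on $w^\perp$ and on $\Gamma w$. By (5.1), the Ritz values are the roots of

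$$
(s-\tau)^{2q}=\binom qj^2\tau^{2j}s .
$$

For $j=q$, the substitution $s=\tau u$ gives $(u-1)^{2q}=\tau u$. All roots tend to $1$ as $\tau\to0$, so $\lambda_1/\lambda_0\to1$. Both iterates approach the eigenvalue, yet even (1.2) fails.

For $0<2j<q$, the same substitution shows that one root $u$ tends to $0$ and the others tend to infinity. Hence $\lambda_1$ has exact order $\tau^{2q-2j}$. The Ritz vector with last entry $1$ has residual norm $\|\Pi_AX(\lambda_1)\|=O(\tau^{q-2j})$, which tends to zero. So, for $q\ge3$, condition (b) does not imply the exponent $2q$ of case (a).

## 6. Concluding Remarks

We have shown that the two-sided framework of [1] has worst-case R-order exactly $1+2q/\nu$ near a controllable and observable eigenvalue of index $\nu$, provided the projections are uniformly stable. A residual threshold in place of stability still gives order at least $1+q/\nu$. Convergence from all nearby targets holds for the original method when the moment matrices have full rank, and for the harmonic one-sided variant with $q\ge2$ under minimality alone.

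All results are local and assume exact arithmetic. We have not shown that the order $1+q/\nu$ is sharp, either under the residual condition or for one-sided projections. The neighborhood in Theorem 3.3 depends on the conditioning of the moment matrices, and it would be useful to know whether a random partitioning of $T$ controls this dependence.

## References

[1] R. Aziz, E. Mengi and M. Voigt, *Derivative interpolating subspace frameworks for nonlinear eigenvalue problems*, arXiv:2006.14189.

[2] C. Beattie and S. Gugercin, *Interpolatory projection methods for structure-preserving model reduction*, Systems Control Lett. 58 (2009).

[3] R. Brent, S. Winograd and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math. 20 (1973).

[4] S. Güttel and F. Tisseur, *The nonlinear eigenvalue problem*, Acta Numer. 26 (2017).

[5] M. L. J. Hautus, *Controllability and observability conditions of linear autonomous systems*, Indag. Math. 31 (1969).

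[6] Z. Jia and M. Liu, *The Rayleigh–Ritz method for approximating minimal invariant pairs of nonlinear eigenvalue problems*, arXiv:2612.34678.

[7] Z. Jia and Q. Zheng, *An analysis of the Rayleigh–Ritz and refined Rayleigh–Ritz methods for regular nonlinear eigenvalue problems*, arXiv:2212.00302.

[8] O. Karma, *Approximation in eigenvalue problems for holomorphic Fredholm operator functions II (convergence rate)*, Numer. Funct. Anal. Optim. 17 (1996).

[9] D. Kressner, D. Lu and B. Vandereycken, *Subspace acceleration for the Crawford number and related eigenvalue optimization problems*, SIAM J. Matrix Anal. Appl. 39 (2018).

[10] E. Mengi, *Large-scale estimation of dominant poles of a transfer function by an interpolatory framework*, arXiv:2107.08286.

[11] R. B. Morgan, *Computing interior eigenvalues of large matrices*, Linear Algebra Appl. 154–156 (1991).

[12] J. E. Osborn, *Spectral approximation for compact operators*, Math. Comp. 29 (1975).

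[13] N. Shao, *Stabilizing the Rayleigh–Ritz procedure by randomization*, arXiv:2604.01037.

[14] D. B. Szyld and F. Xue, *Local convergence of Newton-like methods for degenerate eigenvalues of nonlinear eigenproblems*, Parts I and II, Numer. Math. 129 (2015).

[15] J. F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, 1964.
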